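\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xl}{\hat{x}^{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large\bf Signal Recovery by the Lasso without a Noise Condition:\\
Exact Risk and Oracle Inequality under Mutual Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~Li and Chen proved that the Lasso is stable if the coherence satisfies $\mu<1/(4s)$ and the noise satisfies $\|A^*z\|_\infty\le\lambda/2$. We remove the noise condition. Our error bound holds for every signal, every noise vector and every $\lambda>0$ in the optimal range $\mu<1/(2s-1)$, and it implies their theorem with smaller constants. For Gaussian noise the bound is sharp. When $s\mu$ is of constant order and $(2s-1)\mu$ stays away from $1$, the worst-case mean squared error of the best tuned Lasso over $s$-sparse signals is
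$$
(2+o(1))\,\frac{(1+\mu)(1-s\mu)}{(1-(s-1)\mu)(1-(2s-1)\mu)^2}\,\sigma^2s\log(n/s).
$$
The lower bound covers data-driven tuning and needs only $s^2\log^8n$ measurements. We also find the order of the worst-case error when $\lambda$ is too small, and prove an oracle inequality with the optimal leading constant.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{s1}

Sparse models are used throughout signal processing and statistics, because they allow a long vector to be estimated from few observations. The observations have the form
\begin{align}\label{model}
b=Ax+z,
\end{align}
with a known matrix $A\in\R^{m\times n}$, an unknown signal $x\in\R^n$ and an unknown noise vector $z\in\R^m$. Without noise, one may choose the solution of $Ay=b$ with the smallest $\ell_1$ norm, which is basis pursuit \cite{CDS1998}. With noise, a standard estimator is the Lasso \cite{T1996},
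\begin{align}\label{Lasso}
\xl\in\arg\min_{y\in\R^n}\ \lambda\|y\|_1+\frac12\|Ay-b\|_2^2 .
\end{align}
We study its error in terms of the following quantity from \cite{DH2001}.

\begin{definition}
A matrix $A$ with columns $A_1,\ldots,A_n$ has the mutual incoherence property (MIP) with constant $\mu$ if $\|A_i\|_2=1$ for all $i$ and $|\langle A_i,A_j\rangle|\le\mu$ for all $i\ne j$.
\end{definition}

Basis pursuit recovers all $s$-sparse signals if
\begin{align}\label{range}
\mu<\frac1{2s-1},
\end{align}
see \cite{DH2001,DE2003}. Cai, Wang and Xu \cite{CWX2010} proved that constrained $\ell_1$ minimization is stable under (\ref{range}). They also showed that two different $s$-sparse signals can have the same measurements when $\mu=1/(2s-1)$, so no method works in a larger range.

For the Lasso, the main theorem of Li and Chen \cite[Theorem 2.1]{LC2018} states that if $\mu<1/(4s)$ and $\|A^*z\|_\infty\le\lambda/2$, then
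\begin{align}\label{LiChen}
\|\xl-x\|_2\le\frac{15\sqrt s}{8\mu(1-4s\mu)}\,\lambda+\frac{1+4(s+1)\mu}{1-4s\mu}\,\frac{\|x_{-\max(s)}\|_1}{\sqrt s}.
\end{align}
Here $x_{-\max(s)}$ is $x$ with its $s$ largest entries in absolute value set to zero. They deduced error bounds and oracle inequalities for Gaussian noise, and asked for the sharp coherence condition.

Several results go beyond (\ref{LiChen}). Wang, Zhang, Wang and Wang \cite{WZWW2018} reached the whole range (\ref{range}) by measuring the noise with $\|z\|_2$. For Gaussian noise of variance $\sigma^2$, their bound is at least of order $\sigma\sqrt m$. Fuchs \cite{F2005} and Tropp \cite{T2006} treated noise so small that the Lasso selects no index outside a given support. By that method, Ben-Haim, Eldar and Elad \cite{BEE2010} bounded the squared error by about $18\sigma^2s\log n$ for sparse signals when $\mu<1/(3s)$, and remarked that similar results hold for $\mu<1/(2s)$. Juditsky and Nemirovski \cite{JN2011} gave risk bounds for several $\ell_1$ procedures and nearly sparse signals under (\ref{range}). Recently, Zhang \cite{Z2026} reached the sharp restricted isometry threshold for the Lasso, assuming that $\lambda$ exceeds $\|A^*z\|_\infty$ by a factor that diverges at the threshold. Smaller tuning parameters, of order $\sigma\sqrt{\log(n/s)}$, were analysed under restricted eigenvalue conditions in \cite{BLT2018,B2018}. To our knowledge, none of this work determines the worst-case risk of the Lasso under the MIP, or the value of $\lambda$ that the MIP requires.

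Our results are arranged as follows. In Section \ref{s2} we prove a bound that holds under (\ref{range}) with no assumption on $z$ or $\lambda$. Apart from its component along $s$ columns, the noise enters only through its distance to a polytope. We then estimate this distance for Gaussian noise and prove matching lower bounds. These give the formula in the abstract, and they answer the question of Li and Chen for Gaussian noise: with their tuning parameter and $s\ge2$, the coherence threshold lies between $1/(3s-1)$ and $1/(3s-2)$. Section \ref{s3} contains the oracle inequality, and Section \ref{s4} lists what remains open.

We use the following notation. For an index set $S$, $A_S$ is the corresponding column submatrix, $A_S^\dagger=(A_S^*A_S)^{-1}A_S^*$, and $\chi_S$ is the indicator vector. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and we identify vectors supported on $S$ with elements of $\R^S$. Distances are Euclidean. For a standard normal variable $\xi$ and $u\ge0$, put
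$$
\bar\Phi(u)=\mathbb{P}(\xi>u),\qquad \Psi(u)=\E(|\xi|-u)_+^2 .
$$
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The minimizer $\xl$ need not be unique. All statements apply to any minimizer, chosen measurably when $z$ is random.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stable Recovery}\label{s2}

Subsection \ref{s2.1} treats arbitrary noise, Subsection \ref{s2.2} treats Gaussian noise, and Subsection \ref{s2.3} gives the lower bounds. From now on $1\le s<n$, $0<\mu<1/(2s-1)$, and $A$ has the MIP with constant $\mu$. Set
\begin{align}\label{constants}
d=1-(s-1)\mu,\quad \gamma=1-(2s-1)\mu,\quad \rho=\frac{s\mu}{d},\quad \nu=\sqrt{1-\rho\mu},\quad \kappa=\frac{\nu}{\gamma}.
\end{align}
Since $\nu^2=(1+\mu)(1-s\mu)/d$, the fraction in the abstract is $\kappa^2$. We shall often use
\begin{align}\label{facts}
\frac12<d\le1,\quad 1-\rho=\frac\gamma d,\quad 1+\rho=\frac{1+\mu}d,\quad \mu(1+\mu)\le\frac2s,\quad 1\le\frac1d\le\frac1{d\nu}\le\kappa .
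\end{align}
The last inequality is equivalent to $\nu^2\ge1-\rho$.

\subsection{Stable Recovery of Lasso for Arbitrary Noise}\label{s2.1}

Let $|S|\le s$. For $j\notin S$ define
$$
\beta^j=A_S^\dagger A_j,\qquad \rho_j=\|\beta^j\|_1,\qquad B_j=A_j-A_S\beta^j .
$$
Thus $B_j$ is the part of $A_j$ orthogonal to the columns in $S$. If $S$ is empty, then $\rho_j=0$, $B_j=A_j$ and $A_S^\dagger z=0$. Lemma \ref{Geometry} below shows that these objects are well defined and that $\rho_j<1$. For $\eta\ge0$ consider the possibly unbounded polytope
$$
P_S(\eta)=\{v\in\R^m:\ |\langle B_j,v\rangle|\le(1-\rho_j)\eta\ \text{ for all }j\notin S\}.
$$

\begin{theorem}\label{Main}
Let $A$ have the MIP with $\mu<1/(2s-1)$, and let $x\in\R^n$, $z\in\R^m$ and $\lambda>0$ be arbitrary. For any $S$ with $|S|\le s$ and any $\eta\in[0,\lambda)$, put
$$
D=4\lambda\|x_{S^c}\|_1+\dist\big(z,P_S(\eta)\big)^2 .
$$
Then every solution of (\ref{Lasso}) satisfies
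\begin{align}\label{mainbound}
\|\xl-x\|_2\le\frac{\sqrt{|S|}}{d}\,\lambda+\|A_S^\dagger z\|_2+\max\bigg\{\sqrt D,\ \frac{\sqrt{\mu(1+\mu)}}{2\gamma(\lambda-\eta)}\,D\bigg\}.
\end{align}
\end{theorem}

The case $D=0$ is the situation studied in \cite{F2005,T2006}. Theorem \ref{Main} measures the cost of leaving it. Two choices of $\eta$ give the usual models of bounded noise.

\begin{corollary}\label{Bounded}
Let $\tau=\|x_{-\max(s)}\|_1$.
\begin{itemize}
\item[(1)] If $\mu<1/(4s-1)$ and $\|A^*z\|_\infty\le\lambda/2$, then
$$
\|\xl-x\|_2\le3\sqrt s\,\lambda+\max\bigg\{1,\ \frac{4\sqrt{s\mu(1+\mu)}}{1-(4s-1)\mu}\bigg\}\frac{\tau}{\sqrt s}.
$$
\item[(2)] If $\mu<1/(2s-1)$, then for every $z$,
$$
\|\xl-x\|_2\le3\sqrt s\,\lambda+2\|z\|_2+\frac1{\gamma\sqrt s}\Big(4\tau+\frac{\|z\|_2^2}{\lambda}\Big).
$$
\end{itemize}
\end{corollary}

\begin{remark}
Part (1) improves both terms of (\ref{LiChen}). The coefficient of $\lambda$ there is at least $30s^{3/2}$, because $\mu(1-4s\mu)\le1/(16s)$. For the second term, note that $4\sqrt{s\mu(1+\mu)}\le1+(4s+1)\mu$. We do not claim the range $\mu<1/(4s-1)$ as new, since it already implies a restricted eigenvalue condition \cite[Sections 3--4]{GB2009}.

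For $\|z\|_2\le\lambda$ and $s\ge2$, the explicit bound in \cite[Remark 3]{WZWW2018} is
$$
\frac{7(\sqrt6+1)^2\sqrt s}{\gamma}\,\lambda+\frac{14\sqrt6}{\gamma\sqrt s}\,\tau .
$$
Part (2) lowers the order of the coefficient of $\lambda$ from $\sqrt s/\gamma$ to $\sqrt s+1/(\gamma\sqrt s)$.
\end{remark}

The proof needs one auxiliary lemma. Its first two parts are standard, see \cite{T2006,CWX2010}. The third is the source of the constant $\kappa$.

\begin{lemma}\label{Geometry}
Let $|S|\le s$ and $j\notin S$.
\begin{itemize}
\item[(1)] For all $v\in\R^n$, $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\mu(\|v\|_1^2-\|v\|_2^2)$. In particular, the eigenvalues of $A_S^*A_S$ lie in $[d,3/2]$.
\item[(2)] $\rho_j\le\rho<1$.
\item[(3)] $\|B_j\|_2\le d\kappa(1-\rho_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (1), expand $\|Av\|_2^2$ and bound each off-diagonal term. If $v$ is $s$-sparse, then $\|v\|_1^2\le s\|v\|_2^2$, which gives the statement on eigenvalues.

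For (2), each column of $A_S^*A_S-I$ has $\ell_1$ norm at most $(s-1)\mu$. Hence
$$
d\rho_j\le\|A_S^*A_S\beta^j\|_1=\|A_S^*A_j\|_1\le s\mu .
$$

For (3), part (1) gives $\|A_S\beta^j\|_2^2\ge d\rho_j^2/s=\mu\rho_j^2/\rho$. Therefore
$$
\frac{\|B_j\|_2^2}{(1-\rho_j)^2}\le f(\rho_j),\qquad\text{where } f(r)=\frac{1-\mu r^2/\rho}{(1-r)^2}.
$$
On $[0,\rho]$ we have $f'(r)=2(1-\mu r/\rho)/(1-r)^3>0$. So $f(\rho_j)\le f(\rho)=\nu^2/(1-\rho)^2=(d\kappa)^2$.
\end{proof}

We can now prove the theorem. The columns in $S$ are eliminated from the optimality conditions, as van de Geer and B\"uhlmann did for sparse signals without noise \cite[Lemma 6.1]{GB2009}.

\begin{proof}[Proof of Theorem \ref{Main}]
Put $h=\xl-x$. The optimality conditions for (\ref{Lasso}) are
\begin{align}\label{KKT}
A^*(z-Ah)=\lambda g,\qquad \|g\|_\infty\le1,\qquad g_j\xl_j=|\xl_j|\ \text{ for all }j .
\end{align}
They imply $g_jh_j\ge|\xl_j|-|x_j|\ge|h_j|-2|x_j|$. Define
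$$
w=h_{S^c}-\sum_{j\notin S}h_j\beta^j,\qquad y=Aw=\sum_{j\notin S}h_jB_j,\qquad W=\sum_{j\notin S}(1-\rho_j)|h_j| .
$$
We estimate $h-w$ and $w$ separately.

The vector $h-w$ is supported on $S$, and $A_S^*y=0$. So (\ref{KKT}) gives $A_S^*A_S(h-w)=A_S^*z-\lambda g_S$. By Lemma \ref{Geometry}(1),
\begin{align}\label{head}
\|h-w\|_2\le\|A_S^\dagger z\|_2+\frac{\sqrt{|S|}}d\,\lambda .
\end{align}

The same two facts give $\langle y,Ah\rangle=\|y\|_2^2$. Using (\ref{KKT}) again, we obtain
$$
\langle y,z\rangle-\|y\|_2^2=\sum_{j\notin S}h_j\langle B_j,z-Ah\rangle
=\lambda\sum_{j\notin S}h_j\big(g_j-\langle\beta^j,g_S\rangle\big)\ge\lambda W-2\lambda\|x_{S^c}\|_1 .
$$
Let $v$ be the point of $P_S(\eta)$ nearest to $z$. Then
$$
\langle y,z\rangle=\langle y,v\rangle+\langle y,z-v\rangle\le\eta W+\frac12\|y\|_2^2+\frac12\|z-v\|_2^2 .
$$
The last two displays yield
\begin{align}\label{triangle}
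\|y\|_2^2+2(\lambda-\eta)W\le D .
\end{align}

By Lemma \ref{Geometry}(2) and (\ref{facts}),
$$
\|w\|_1\le\sum_{j\notin S}(1+\rho_j)|h_j|\le\frac{1+\rho}{1-\rho}\,W=\frac{1+\mu}\gamma\,W .
$$
Lemma \ref{Geometry}(1) gives $(1+\mu)\|w\|_2^2\le\|y\|_2^2+\mu\|w\|_1^2$, and hence
$$
\|w\|_2^2\le\|y\|_2^2+\frac{\mu(1+\mu)}{\gamma^2}\,W^2 .
$$
The right side is a convex function of the pair $(\|y\|_2^2,W)$. By (\ref{triangle}), this pair lies in the triangle with vertices $(0,0)$, $(D,0)$ and $\big(0,D/(2\lambda-2\eta)\big)$. Evaluating at the vertices shows that $\|w\|_2$ is at most the maximum in (\ref{mainbound}). Adding (\ref{head}) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Bounded}]
Let $S$ index the $s$ largest entries of $x$. In both parts we use $2\sqrt{\lambda\tau}\le\sqrt s\lambda+\tau/\sqrt s$.

(1) We have $|\langle B_j,z\rangle|\le(1+\rho_j)\lambda/2$. So $z\in P_S(\eta)$ for $\eta=(1+\mu)\lambda/(2\gamma)$, and $D=4\lambda\tau$. For this $\eta$,
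$$
2\gamma(\lambda-\eta)=\big(1-(4s-1)\mu\big)\lambda>0 .
$$
Since $\|A_S^\dagger z\|_2\le\sqrt s\lambda/(2d)$ and $d>3/4$, the first two terms of (\ref{mainbound}) sum to at most $2\sqrt s\lambda$. The claim follows.

(2) Take $\eta=0$, and let $z_0$ be the orthogonal projection of $z$ onto the range of $A_S$. Then $z_0\in P_S(0)$ and $\|A_S^\dagger z\|_2\le\sqrt2\|z_0\|_2$. By (\ref{facts}), the right side of (\ref{mainbound}) is at most
$$
2\sqrt s\lambda+\sqrt2\|z_0\|_2+\|z-z_0\|_2+2\sqrt{\lambda\tau}+\frac{4\tau+\|z\|_2^2/\lambda}{\gamma\sqrt{2s}} .
$$
Now use $\sqrt2\|z_0\|_2+\|z-z_0\|_2\le\sqrt3\|z\|_2$, $\gamma\le1$ and $1+2\sqrt2<4$.
\end{proof}

\subsection{Stable Recovery for Gaussian Noise}\label{s2.2}

In the rest of the paper $z\sim\mathcal N(0,\sigma^2I_m)$. It is convenient to measure the tuning parameter by the number $t>0$ defined by
\begin{align}\label{tuning}
\lambda=d\kappa\sigma t=\frac{\nu}{1-\rho}\,\sigma t,\qquad\text{and to set}\qquad t_*=\sqrt{2\log(n/s)} .
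\end{align}

\begin{theorem}\label{Gaussian}
Let $x\in\R^n$, $\tau=\|x_{-\max(s)}\|_1$, $0\le u<t$ and $M=n\Psi(u)$. Then
\begin{align}\label{gaussbound}
\big(\E\|\xl-x\|_2^2\big)^{1/2}&\le\kappa\sigma\sqrt s\,(t+1)+\sigma\sqrt M+2\sqrt{\lambda\tau}\nonumber\\
&\quad+\frac1{(t-u)\sqrt{2s}}\bigg(\frac{\sigma(M+2\sqrt M)}{d\nu}+\frac{4t\tau}{\gamma}\bigg).
\end{align}
In particular, if $x$ is $s$-sparse and $t\ge t_*+1$, then
\begin{align}\label{sparsebound}
\E\|\xl-x\|_2^2\le\kappa^2\sigma^2s\,(t+5)^2 .
\end{align}
\end{theorem}

When $t$ is near $t_*$, the noise need not lie in the polytope, so a union bound does not suffice. We use the next lemma, which says that mutually orthogonal slabs maximize the mean squared distance. It is an analogue for distances of \v{S}id\'ak's inequality for probabilities \cite{S1967}.

\begin{lemma}\label{Distance}
Let $a_1,\ldots,a_p\in\R^m$ have norm at most $1$, let $u\ge0$, and put
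$$
P=\{v:\ |\langle a_j,v\rangle|\le\sigma u\ \text{ for all }j\},\qquad \epsilon=\dist(z,P).
$$
Then $\E\epsilon^2\le\sigma^2p\Psi(u)$, with equality if the $a_j$ are orthonormal. Moreover, for every $M\ge p\Psi(u)$,
$$
(\E\epsilon^4)^{1/2}\le\sigma^2(M+2\sqrt M).
$$
\end{lemma}

The proof uses three classical facts about a standard Gaussian vector $z$, see \cite{S1981,BLM2013}.
\begin{itemize}
\item Stein's identity: $\E\langle z,F(z)\rangle=\E\operatorname{div}F(z)$ for Lipschitz $F:\R^m\to\R^m$.
\item The isoperimetric inequality: $\mathbb P(f(z)>u)\le\bar\Phi(u/\alpha)$ for $u\ge0$, if $f$ is $\alpha$-Lipschitz and has median $0$.
\item The Poincar\'e inequality: $\operatorname{Var}f(z)\le\E\|\nabla f(z)\|_2^2$ for continuously differentiable $f$.
\end{itemize}
The divergence computed below is the known formula for the degrees of freedom of the Lasso \cite{TT2012}. Leaving out one column is also a familiar device, see for example \cite{JM2018}.

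\begin{proof}[Proof of Lemma \ref{Distance}]
Take $\sigma=1$. If the $a_j$ are orthonormal, then $\epsilon^2=\sum_j(|\langle a_j,z\rangle|-u)_+^2$, which gives the equality. If $u=0$, then $P$ is a subspace of codimension at most $p$, so $\E\epsilon^2\le p=p\Psi(0)$. Assume now that $u>0$.

Call $j$ active at $v$ if $|\langle a_j,v\rangle|=u$. We may assume that at each point the active vectors $a_j$ are linearly independent. Indeed, outside the zero set of a nonzero polynomial in $(a_1,\ldots,a_p)$, any $m$ or fewer of the $a_j$ are independent, and no $m+1$ hyperplanes $\langle a_j,v\rangle=\pm u$ with distinct indices meet. Approximate the given system by such systems in the unit ball, with polytopes $P_k$. The point of $P_k$ nearest to $z$ has norm at most $\|z\|_2$, and every limit of such points lies in $P$. Hence $\dist(z,P)\le\liminf_k\dist(z,P_k)$, and Fatou's lemma justifies the assumption.

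Let $\pi$ be the nearest point map onto $P$. For every $v$ there is a unique representation
$$
v-\pi(v)=\sum_{j\in J(v)}\theta_ja_j,\qquad\theta_j\ne0,
$$
in which all $j\in J(v)$ are active at $\pi(v)$. It satisfies $\langle a_j,\pi(v)\rangle=u\sgn\theta_j$ for $j\in J(v)$. Thus $\pi(v)$ is the orthogonal projection of $v$ onto the affine space defined by these equations. The choices of $J(v)$ and of the signs divide $\R^m$ into finitely many Borel sets. On each of them, the Lipschitz map $I-\pi$ agrees with an affine map whose linear part is an orthogonal projection of rank $|J(v)|$. Therefore
\begin{align}\label{divergence}
\operatorname{div}(I-\pi)(v)=|J(v)|\quad\text{for almost every }v .
\end{align}

Let $\pi_j$ be the nearest point map onto the polytope with the $j$th constraint deleted. We claim that
\begin{align}\label{leaveout}
j\in J(v)\quad\Longrightarrow\quad|\langle a_j,\pi_j(v)\rangle|>u .
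\end{align}
Otherwise $\pi_j(v)\in P$, so $\pi_j(v)=\pi(v)$. Then $v-\pi(v)$ is a combination of active vectors other than $a_j$, which contradicts uniqueness.

The polytope with one constraint deleted is convex and symmetric about the origin. So for $\alpha>0$ the function $z\mapsto\langle a_j,\pi_j(\alpha z)\rangle$ is $\alpha$-Lipschitz and odd, and $0$ is a median of it. By (\ref{leaveout}) and the isoperimetric inequality,
$$
\E|J(\alpha z)|\le2p\,\bar\Phi(u/\alpha).
$$
Put $\varphi(\alpha)=\E\dist(\alpha z,P)^2$. The gradient of $\dist(\cdot,P)^2$ is $2(I-\pi)$. Stein's identity and (\ref{divergence}) give
$$
\varphi'(\alpha)=2\,\E\langle z,(I-\pi)(\alpha z)\rangle=2\alpha\,\E|J(\alpha z)|\le4p\alpha\,\bar\Phi(u/\alpha)=p\,\frac{\partial}{\partial\alpha}\E(\alpha|\xi|-u)_+^2 ,
$$
where the last step is Stein's identity in one dimension. Integration over $0<\alpha\le1$ yields $\E\epsilon^2\le p\Psi(u)$.

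Finally, for every $P$ we have $\|\nabla\epsilon^2\|_2=2\epsilon$. The Poincar\'e inequality gives $\E\epsilon^4\le M^2+4M\le(M+2\sqrt M)^2$.
\end{proof}

We also record two estimates for $\Psi$. If $\phi$ is the standard normal density, then
$\Psi(u)=2e^{-u^2/2}\int_0^\infty r^2e^{-ur}\phi(r)\,dr$. Hence
\begin{align}\label{Psi}
\Psi(u)\le e^{-u^2/2}\qquad\text{and}\qquad\Psi(u)\le C(1+u)^{-3}e^{-u^2/2}.
\end{align}

\begin{proof}[Proof of Theorem \ref{Gaussian}]
Let $|S|\le s$ and $\eta=d\kappa\sigma u$. By Lemma \ref{Geometry}(3), the vectors $a_j=B_j/\big(d\kappa(1-\rho_j)\big)$ have norm at most $1$, and $P_S(\eta)$ is the polytope of Lemma \ref{Distance} for these vectors. So $\epsilon=\dist(z,P_S(\eta))$ satisfies
\begin{align}\label{moments}
\E\epsilon^2\le\sigma^2M,\qquad(\E\epsilon^4)^{1/2}\le\sigma^2(M+2\sqrt M).
\end{align}
We have $\gamma(\lambda-\eta)=d\nu\sigma(t-u)$ and $\mu(1+\mu)\le2/s$. Thus Theorem \ref{Main} gives, for every $z$,
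\begin{align}\label{pointwise}
\|\xl-x\|_2&\le\kappa\sigma t\sqrt{|S|}+\|A_S^\dagger z\|_2+\epsilon+2\sqrt{\lambda\|x_{S^c}\|_1}\nonumber\\
&\quad+\frac1{(t-u)\sqrt{2s}}\bigg(\frac{\epsilon^2}{d\nu\sigma}+\frac{4t\|x_{S^c}\|_1}\gamma\bigg).
\end{align}
Let $S$ index the $s$ largest entries of $x$. Then $\E\|A_S^\dagger z\|_2^2\le\sigma^2s/d\le\kappa^2\sigma^2s$, and (\ref{gaussbound}) follows from (\ref{moments}) and Minkowski's inequality.

For (\ref{sparsebound}), take $u=t_*$. Then $M\le s$ by (\ref{Psi}). By (\ref{facts}), the right side of (\ref{gaussbound}) is at most $\kappa\sigma\sqrt s\,(t+2+3/\sqrt2)$.
\end{proof}

\subsection{Lower Bounds of the Error}\label{s2.3}

We show that Theorem \ref{Gaussian}, and with it Theorem \ref{Main}, is sharp in two senses. The first concerns a prescribed tuning parameter. Let
$$
\mathcal R(\lambda)=\sup\big(\E\|\xl-x\|_2^2\big)^{1/2},
$$
where the supremum is over all $m$, all $A\in\R^{m\times n}$ having the MIP with constant $\mu$, and all $s$-sparse $x$.

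\begin{theorem}\label{EveryLambda}
Let $n\ge2s$ and $t\ge1$, and put
$$
V=\frac{\sigma n\,e^{-t^2/2}}{\nu\sqrt s\,t^2}.
$$
Then
$$
\kappa\sigma\sqrt s\,t+c\rho^2V\ \le\ \mathcal R(\lambda)\ \le\ C\big(\kappa\sigma\sqrt s\,t+V\big).
$$
If $t\ge t_*+1$, then $\kappa\sigma\sqrt s\,t\le\mathcal R(\lambda)\le\kappa\sigma\sqrt s\,(t+5)$.
\end{theorem}

Since $\rho\ge s\mu$, the two sides have the same order whenever $s\mu$ is bounded below, uniformly as $\mu$ approaches $1/(2s-1)$.

\begin{remark}\label{Threshold}
Li and Chen \cite[Theorem 3.2]{LC2018} use $\lambda=2\sigma(5/4+\sqrt{2\log n})$. Fix $s$ and $\mu$ and let $n\to\infty$. For this $\lambda$, Theorem \ref{EveryLambda} shows that $\mathcal R(\lambda)$ has order $\sigma\sqrt{s\log n}$ if $2(1-\rho)\ge\nu$, whereas
$$
\mathcal R(\lambda)=\sigma\,n^{1-4(1-\rho)^2/\nu^2+o(1)}\qquad\text{if }2(1-\rho)<\nu .
$$
So $2(1-\rho)\ge\nu$ is the sharp coherence condition for their estimator. It holds if $\mu\le1/(3s-1)$, since then $\rho\le1/2$. It fails if $1/(3s-2)\le\mu<1/(2s-1)$. In that case $\rho\ge s/(2s-1)$ and $\mu<1/s$, so $\rho(2-\mu)>1$, which means $2(1-\rho)<\nu^2$. More generally, $\nu/(1-\rho)$ is unbounded on the range (\ref{range}), so no fixed multiple of $\sigma\sqrt{\log n}$ is an adequate tuning parameter on the whole range.
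\end{remark}

The second result shows that no choice of $\lambda$ improves the constant $\kappa$, even a choice made with knowledge of $x$ and $z$.

\begin{theorem}\label{Exact}
Fix $\delta\in(0,1/2)$. Let $n\to\infty$, and let $m,s,\mu$ depend on $n$ in such a way that
$$
\delta\le\rho\le1-\delta,\qquad s^2\log^8n\le m\le n .
$$
There are matrices $A\in\R^{m\times n}$ having the MIP with constant $\mu$, and $s$-sparse signals $x$, with the following property. With probability $1-o(1)$, simultaneously for all $\lambda>0$ and all solutions of (\ref{Lasso}),
$$
\|\xl-x\|_2\ge(1-o(1))\,\kappa\sigma\sqrt{2s\log(n/s)} .
$$
Consequently,
\begin{align}\label{exactrisk}
\inf_{\lambda(\cdot)}\ \sup_{A,x}\ \E\|\xl-x\|_2^2=(2+o(1))\,\kappa^2\sigma^2s\log(n/s).
\end{align}
The infimum is over all measurable tuning rules $\lambda=\lambda(A,b)>0$. The supremum is over $m\times n$ matrices having the MIP with constant $\mu$ and over $s$-sparse $x$. The fixed choice $t=t_*+1$ in (\ref{tuning}) attains (\ref{exactrisk}).
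\end{theorem}

\begin{remark}
If $n\ge2m$, the Welch bound $\mu^2\ge(n-m)/(m(n-1))$ of \cite{W1974} forces $m\ge s^2/2$. So the assumption on $m$ is necessary up to the logarithmic factor. If $s\to\infty$ and $s\mu\to1/3$, then $2\kappa^2\to18$. Hence the constant $18$ of \cite{BEE2010} is optimal at the end of the range treated there, when $\log s=o(\log n)$.
\end{remark}

Both proofs use one family of examples. The columns in the support have the negatively correlated Gram matrix familiar from the sharpness of (\ref{range}), see \cite{CWX2010}. All other columns lean towards the residual caused by shrinkage. Candes and Plan \cite{CP2009} gave an earlier example in which the Lasso behaves badly for an incoherent matrix. The use of very large signals to expose the bias appears in \cite{B2018}.

Write $\R^m=\R^s\oplus\R^{m-s}$ and $S=\{1,\ldots,s\}$. Since $d>0$, there are unit vectors $A_1,\ldots,A_s\in\R^s$ whose pairwise inner products equal $-\mu$. Their sum $A_0$ satisfies $\langle A_0,A_i\rangle=d$ for $i\in S$, and $\|A_0\|_2^2=sd$. Given unit vectors $e_{s+1},\ldots,e_n\in\R^{m-s}$ and $L>0$, define
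\begin{align}\label{example}
A_j=-\frac\mu dA_0+\nu e_j\quad(j>s),\qquad x=-L\chi_S .
\end{align}

\begin{lemma}\label{Example}
If $|\langle e_j,e_k\rangle|\le(1-\rho)\mu$ for $j\ne k$, then $A$ has the MIP with constant $\mu$. Suppose that $h=\xl-x$ satisfies $\|h\|_2<L$. For $j>s$ put
$$
\zeta_j=\langle e_j,z\rangle,\qquad q_j=\nu\sum_{k>s}\langle e_j,e_k\rangle h_k,\qquad\text{and let}\quad t'=\frac{1+\rho}{1-\rho}\,t .
$$
Then
\begin{align}\label{offsupport}
-\sigma t'\le\zeta_j-q_j\le\sigma t,
\end{align}
with equality on the right if $h_j>0$ and on the left if $h_j<0$. Moreover,
\begin{align}\label{onsupport}
\|h\|_2\ge\kappa\sigma\sqrt s\,t+\frac{\langle A_0,z\rangle}{d\sqrt s}+\frac\rho{\sqrt s}\sum_{j>s}h_j .
\end{align}
\end{lemma}

\begin{proof}
For $i\le s$ and distinct $j,k>s$,
$$
\|A_j\|_2^2=\rho\mu+\nu^2=1,\qquad\langle A_i,A_j\rangle=-\mu,\qquad\langle A_j,A_k\rangle=\rho\mu+\nu^2\langle e_j,e_k\rangle .
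$$
This proves the MIP. If $\|h\|_2<L$, then $\xl_i<0$ for $i\in S$, so $g_S=-\chi_S$ in (\ref{KKT}). Summing over $S$ gives $\langle A_0,z-Ah\rangle=-s\lambda$. For $j>s$ it follows that
$$
\lambda g_j=\langle A_j,z-Ah\rangle=\rho\lambda+\nu(\zeta_j-q_j).
$$
Since $h_j=\xl_j$, this is (\ref{offsupport}) together with its cases of equality. Expanding $\langle A_0,z-Ah\rangle=-s\lambda$ gives
$$
d\sum_{i\le s}h_i=s\lambda+\langle A_0,z\rangle+s\mu\sum_{j>s}h_j .
$$
Now (\ref{onsupport}) follows from $\sum_{i\le s}h_i\le\sqrt s\,\|h\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{EveryLambda}]
For the upper bound, take $u=t-1/t$ and $\tau=0$ in (\ref{gaussbound}). Since $1+u\ge t$ and $u^2\ge t^2-2$, (\ref{Psi}) gives $M\le Cne^{-t^2/2}/t^3$. Using $\sqrt M\le\sqrt s+M/\sqrt s$, $2\sqrt M\le1+M$ and (\ref{facts}), we obtain
$$
\mathcal R(\lambda)\le\kappa\sigma\sqrt s\,(t+2)+\frac{\sigma M}{\sqrt s}+\frac{\sigma t(2M+1)}{d\nu\sqrt{2s}}\le C\big(\kappa\sigma\sqrt s\,t+V\big).
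$$
The upper bound for $t\ge t_*+1$ is (\ref{sparsebound}).

For the lower bound, take $m=n$ and orthonormal vectors $e_j$ in (\ref{example}). Then $q_j=\nu h_j$. If $\|h\|_2<L$, then (\ref{offsupport}) forces
$$
\nu h_j=(\zeta_j-\sigma t)_+-(-\zeta_j-\sigma t')_+\qquad(j>s).
$$
Let $Y$ be the right side of (\ref{onsupport}) with these values inserted. It is integrable and does not depend on $L$, and $\|h\|_2\ge\min\{L,Y\}$ for every $z$. Letting $L\to\infty$ gives
$$
\mathcal R(\lambda)\ge\E Y=\kappa\sigma\sqrt s\,t+\frac{\rho\sigma(n-s)}{\nu\sqrt s}\int_t^{t'}\bar\Phi(r)\,dr .
$$
We have $t'-t\ge2\rho t\ge2\rho/t$. So the integral is at least
$$
\frac{2\rho}t\,\bar\Phi\Big(t+\frac2t\Big)\ge c\rho\,\frac{e^{-t^2/2}}{t^2}.
$$
Since $n-s\ge n/2$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Exact}]
Take $\sigma=1$ and put $\ell=\log n$. In this proof constants may depend on $\delta$, and $n$ is large. The assumptions give $\kappa\le2/\delta$, $\mu\ge\delta/(2s)$ and $s\le\sqrt n$. In particular, $\sqrt\ell\le t_*\le\sqrt{2\ell}$. In (\ref{example}) choose
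$$
L=\kappa\sqrt s\,t_*,\qquad e_j=\xi_j/\|\xi_j\|_2,
$$
where the $\xi_j$ are independent standard Gaussian vectors in $\R^{m-s}$, independent of $z$. Note that $\sqrt\ell\le L\le C\sqrt{s\ell}$. Let $E_J$ be the matrix with columns $e_j$, $j\in J$.

Let $z'$ be the component of $z$ in $\R^{m-s}$. The variables $\omega_j=\langle\xi_j,z'\rangle/\|z'\|_2$ are independent and standard normal. Define $t_1$ by $(n-s)\bar\Phi(t_1)=s\ell^5$, so that $t_1=(1+o(1))t_*$.

\textbf{Step 1: A likely event.} With probability $1-o(1)$, all of the following hold.
\begin{itemize}
\item[(a)] $|\langle e_j,e_k\rangle|\le C\sqrt{\ell/m}$ for $j\ne k$, and $\|E_J\|_{2\to2}\le C\sqrt\ell$ for $|J|\le2m$. No affine hyperplane of $\R^{m-s}$ contains more than $m$ of the $e_j$.
\item[(b)] $|\zeta_j-\omega_j|\le\ell^{-1/2}$ for all $j>s$, and $|\langle A_0,z\rangle|\le\sqrt s\,\ell^{1/4}$.
\item[(c)] At least $s\ell^5/2$ indices satisfy $\omega_j>t_1$. At most $Cs\ell^5$ satisfy $|\omega_j|\ge t_1-4\ell^{-1/2}$. At most $s\ell^{-1/4}$ satisfy $\omega_j\le-t_*$.
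\end{itemize}

Indeed, by Gaussian concentration and a union bound, $\|z'\|_2$ and all $\|\xi_j\|_2$ equal $\sqrt{m-s}+O(\sqrt\ell)$. Likewise, the standard normal variables $\omega_j$ and $\langle\xi_j,e_k\rangle$, $j\ne k$, are all at most $3\sqrt\ell$ in absolute value. This gives the first claim of (a). It also gives the first claim of (b), because $\zeta_j=\omega_j\|z'\|_2/\|\xi_j\|_2$. The second claim of (b) holds because $\langle A_0,z\rangle$ is centred with variance $sd\le s$.

The norm of a $p\times p'$ standard Gaussian matrix exceeds $\sqrt p+\sqrt{p'}+r$ with probability at most $e^{-r^2/2}$, see \cite{DS2001}. Take $r=\sqrt{6m\ell}$ and a union bound over at most $n^{2m}$ sets $J$ to get the second claim of (a). The third holds almost surely, because the $e_j$ are independent and uniform on the sphere.

The three counts in (c) are binomial. The first has mean $s\ell^5$. The second has mean of order $s\ell^5$, since $t_1\le2\sqrt\ell$. Chebyshev's inequality applies to both. The third has mean at most $ne^{-t_*^2/2}/t_*\le s\ell^{-1/2}$, and Markov's inequality applies.

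By Fubini's theorem, we can fix the $\xi_j$ so that (a) holds, and (b) and (c) hold with probability $1-o(1)$ over $z$. We have $\sqrt{\ell/m}\le s^{-1}\ell^{-7/2}$ and $(1-\rho)\mu\ge\delta^2/(2s)$. So $A$ has the MIP with constant $\mu$ by Lemma \ref{Example}.

Now assume (a)--(c), and let $\lambda>0$ and $\xl$ be arbitrary. If $\|h\|_2\ge L$, there is nothing to prove. Suppose that $\|h\|_2<L$, so that (\ref{offsupport}) and (\ref{onsupport}) hold.

\textbf{Step 2: The tuning parameter is large.} Let $T=\{j>s:h_j\ne0\}$. We have
$$
\zeta_j-q_j=\Big\langle e_j,\ z'-\nu\sum_{k\in T}h_ke_k\Big\rangle .
$$
By the cases of equality in (\ref{offsupport}), the $e_j$ with $j\in T$ lie on two affine hyperplanes. Hence $|T|\le2m$ by (a). For every $J$ with $|J|\le2m$ it follows that
$$
\|q_J\|_2\le\|E_J\|_{2\to2}\|E_T\|_{2\to2}\,L\le C\sqrt{s\ell^3}.
$$
Let $U=\{j>s:|q_j|>\ell^{-1/2}\}$. Every subset of $U$ with at most $2m$ elements thus has at most $Cs\ell^4$ elements. As $s\ell^4=o(m)$, we conclude that $|U|\le Cs\ell^4$. By (c), some $j\notin U$ satisfies $\omega_j>t_1$. For this $j$, (\ref{offsupport}) and (b) give
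\begin{align}\label{tlarge}
t\ge\zeta_j-q_j\ge t_1-2\ell^{-1/2}=(1-o(1))t_* .
\end{align}

\textbf{Step 3: Few entries outside $S$ are negative.} If $j\in T\setminus U$, then $|\zeta_j-q_j|\ge t$, and so $|\omega_j|\ge t_1-4\ell^{-1/2}$ by (b) and (\ref{tlarge}). Hence $|T|\le Cs\ell^5$ by (c), and
$$
\|h_T\|_1\le\sqrt{|T|}\,L\le Cs\ell^3 .
$$
By (a), for every $j>s$,
$$
|q_j-\nu h_j|\le C\sqrt{\ell/m}\,\|h_T\|_1\le C\ell^{-1/2}.
$$
If $h_j<0$, then $\zeta_j=-t'+q_j$, and therefore $\omega_j\le-t'+C\ell^{-1/2}$. This is at most $-t_*$, by (\ref{tlarge}) and $t'\ge(1+2\delta)t$. By (c), there are at most $s\ell^{-1/4}$ such indices. The Cauchy--Schwarz inequality gives
$$
\sum_{j>s}h_j\ge-\sqrt s\,\ell^{-1/8}L .
$$

Inserting this, (b) and (\ref{tlarge}) into (\ref{onsupport}), we obtain
$$
\|h\|_2\ge\kappa\sqrt s\,t-2\ell^{1/4}-\ell^{-1/8}L\ge(1-o(1))L,
$$
uniformly in $\lambda$. This proves the first assertion and the lower bound in (\ref{exactrisk}). The upper bound is (\ref{sparsebound}) with $t=t_*+1$, since $t_*\to\infty$.
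\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Oracle Inequality}\label{s3}

For $A=I$, Donoho and Johnstone \cite{DJ1994} bounded the risk of soft thresholding by $2\log n+1$ times $\sigma^2+\sum_j\min\{\sigma^2,x_j^2\}$. Under the MIP, and for $s$-sparse signals, the squared error has been bounded with high probability by $\sum_j\min\{\sigma^2,x_j^2\}$ times
$$
\frac{8(2+\sqrt{2\log n})^2}{\gamma^2}\qquad\text{and}\qquad\frac{16(2+\sqrt{2\log n})^2}{\mu^2(1-4s\mu)^2}.
$$
The first factor is for the Dantzig selector \cite{CWX2010}, in the form quoted in \cite[Theorem 3.1]{LC2018}. The second is for the Lasso when $\mu<1/(4s)$ \cite[Theorem 3.2]{LC2018}, and it exceeds $8192s^2\log n$. We show that the right factor for the risk of the Lasso is asymptotically $2\kappa^2\log n$. Note that $\kappa\le1/\gamma$, and that $\kappa<2$ when $\mu<1/(4s)$.

\begin{theorem}\label{Oracle}
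Let $\mu<1/(2s-1)$, and let $\lambda$ be given by (\ref{tuning}) with $t\ge\sqrt{2\log n}+1$. For $x\in\R^n$, let $S^*$ index its $s$ largest entries, and put
$$
R^2=\sigma^2+\sum_{j\in S^*}\min\{\sigma^2,x_j^2\},\qquad\tau=\|x_{-\max(s)}\|_1 .
$$
Then
$$
\big(\E\|\xl-x\|_2^2\big)^{1/2}\le\kappa(t+9)R+2\sqrt{\lambda\tau}+\frac{3t}{\gamma\,(t-\sqrt{2\log n})}\,\frac\tau{\sqrt s}.
$$
In particular, if $x$ is $s$-sparse and $t=\sqrt{2\log n}+1$, then
\begin{align}\label{oraclesparse}
\E\|\xl-x\|_2^2\le\kappa^2\big(\sqrt{2\log n}+10\big)^2\Big(\sigma^2+\sum_j\min\{\sigma^2,x_j^2\}\Big).
\end{align}
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{Exact}, suppose that $s\to\infty$ and $\log s=o(\log n)$. The last factor in (\ref{oraclesparse}) is at most $(s+1)\sigma^2$. So (\ref{exactrisk}) shows that no tuning rule allows a smaller leading constant than $2\kappa^2$. Theorem \ref{Oracle} also applies to the tuning parameter of Li and Chen whenever the sharp condition $2(1-\rho)\ge\nu$ of Remark \ref{Threshold} holds.
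\end{remark}

As in \cite{CWX2010,LC2018}, we split the signal at the level $\sigma$ and regard the small entries as noise. Since Theorem \ref{Main} accepts any noise, this costs nothing in the leading term.

\begin{proof}[Proof of Theorem \ref{Oracle}]
Let $S=\{j\in S^*:|x_j|\ge\sigma\}$ and $v=x_{S^*\setminus S}$. Then
$$
R^2=\sigma^2+\sigma^2|S|+\|v\|_2^2,\qquad\|v\|_2\le\sigma\sqrt s,\qquad\|Av\|_2^2\le\tfrac32\|v\|_2^2,
$$
where the last bound is Lemma \ref{Geometry}(1). Write $b=A(x-v)+\tilde z$ with $\tilde z=z+Av$, and note that $\|(x-v)_{S^c}\|_1=\tau$. Put $u=\sqrt{2\log n}$ and $\eta=d\kappa\sigma u$, so that $M=n\Psi(u)\le1$. Let $\epsilon$ and $\tilde\epsilon$ be the distances of $z$ and $\tilde z$ from $P_S(\eta)$.

Apply the deterministic inequality (\ref{pointwise}) to the signal $x-v$ and the noise $\tilde z$. Using $t-u\ge1$ and $1/(d\nu)\le\kappa$, we get
\begin{align*}
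\|\xl-x\|_2&\le\|v\|_2+\kappa tR+\|A_S^\dagger\tilde z\|_2+\tilde\epsilon+\frac{\kappa\,\tilde\epsilon^{\,2}}{\sigma\sqrt{2s}}
+2\sqrt{\lambda\tau}+\frac{3t}{\gamma(t-u)}\,\frac\tau{\sqrt s}.
\end{align*}
We estimate the three random terms. First,
$$
\E\|A_S^\dagger\tilde z\|_2^2\le\frac{\sigma^2|S|+\|Av\|_2^2}{d}\le\frac32\kappa^2R^2 .
$$
Next, $\tilde\epsilon\le\epsilon+\|Av\|_2$, so $\tilde\epsilon^{\,2}\le2\epsilon^2+3\|v\|_2^2$. By (\ref{moments}), $\E\tilde\epsilon^{\,2}\le3R^2$ and
$$
\frac{(\E\tilde\epsilon^{\,4})^{1/2}}{\sigma\sqrt{2s}}\le\frac{6\sigma^2+3\|v\|_2^2}{\sigma\sqrt{2s}}\le\frac{6\sigma+3\|v\|_2}{\sqrt2}\le\sqrt{\frac{45}2}\,R .
$$
Finally, $\|v\|_2\le R$, $\kappa\ge1$ and $1+\sqrt{3/2}+\sqrt3+\sqrt{45/2}<9$. Minkowski's inequality completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Discussion}\label{s4}

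Theorem \ref{Main} extends the stable recovery theorem of Li and Chen to the whole range $\mu<1/(2s-1)$ and to arbitrary noise and tuning. For Gaussian noise it gives the order of the worst-case error as a function of $\lambda$ (Theorem \ref{EveryLambda}) and the exact asymptotic risk of the best tuned Lasso (Theorem \ref{Exact}). It also gives an oracle inequality with the optimal leading constant (Theorem \ref{Oracle}). The tuning parameter that the MIP requires is $\sigma\sqrt{2\log(n/s)}$ multiplied by $\nu/(1-\rho)$, to first order.

Some questions remain. When the term $V$ dominates, Theorem \ref{EveryLambda} determines the error only up to a constant, and only if $s\mu$ is bounded below. Its lower bound uses square matrices, so the dependence on $m$ in that regime is open. Theorem \ref{Oracle} holds for every incoherent matrix but measures the tail of $x$ in $\ell_1$. It is therefore not comparable with \cite[Theorem 3.3]{LC2018}, which is stated for Gaussian matrices with an $\ell_2$ tail.

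%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
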